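\documentclass[prl,twocolumn]{revtex4}

\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\stmt}[1]{\par\medskip\noindent{\bf #1}}
\newcommand{\prf}{\par\medskip\noindent{\em Proof.} }
\newcommand{\eop}{\hfill$\square$\par\medskip}

\begin{document}

\title{Instantaneous Normal Modes Bound Diffusion\\ in Brownian and Langevin Liquids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the spectrum of the Hessian of a liquid, a Euclidean random matrix, limits its motion at arbitrarily long times. For particles in equilibrium in a periodic box, with smooth or inverse-power-like interactions and Brownian or Langevin dynamics, the self-diffusion constant obeys $D/D_0\le\int(1-\lambda/a)_+^2\,g(d\lambda)$ for every $a>0$. Here $g$ is the density of Instantaneous Normal Modes and $D_0$ is the free diffusion constant. Temperature, density, dimension and particle number are arbitrary. One-dimensional Brownian systems attain equality at every value of $D/D_0$ in $(0,1)$. If $a$ exceeds an explicit anharmonic scale, the bound is at most $12/5$ times the fraction of modes with $|\lambda|\le a$. For Newtonian dynamics we bound the mean-square displacement and the low-frequency velocity spectrum, though not $D$. Finally we treat a Brownian liquid for which the random-graph approximation is exact, with a smooth radial potential of finite range. At high density its $D/D_0$ lies between a fixed power of the fraction $f_u$ of unstable modes and $f_u^{1-o(1)}$.
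\end{abstract}

\maketitle

\paragraph{Introduction.} More than forty years ago Zwanzig~\cite{Zwanzig} described a liquid as a system that vibrates inside one cell of configuration space and occasionally jumps to another. Keyes and coworkers~\cite{Keyes} proposed that the rate of these jumps can be read from static data. Their reasoning is simple. The Hessian of the potential energy at an equilibrium configuration is a Euclidean Random Matrix~\cite{MPZ} (ERM), whose eigenvectors are the Instantaneous Normal Modes (INM). A system that is crossing a barrier has a direction of negative curvature. Hence the self-diffusion constant $D$ should be proportional to the fraction $f_u$ of negative eigenvalues, and diffusion should stop when these disappear. Simulations show a close correlation, but solids have unstable modes as well~\cite{GRB}. Much work has therefore gone into deciding which modes should be counted: those with a double-well profile~\cite{LaNave}, or those that are extended~\cite{BL}. The second proposal is what gives physical interest to the mobility edge of the unstable modes. Ciliberti, Grigera, Mart\'{\i}n-Mayor, Parisi and Verrocchio~\cite{CGMPV} showed how to compute this edge, together with the density of states (DOS), once the ERM is replaced by a matrix on a random graph.

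All this rests on the premise that a scarcity of unstable and soft modes forces slow motion at long times. To our knowledge the premise has never been derived from the equations of motion of a liquid. It was obtained for a random energy model in ref.~\onlinecite{REM}, where a proof for real liquids was considered out of reach, and recent surveys treat the relation as phenomenological~\cite{Surveys}. The available exact results answer other questions. They give positivity of $D$~\cite{Osada}, or relate it to the entropy~\cite{Sorkin}. The variational formula for $D$~\cite{Var}, with the force as trial function, gives $D/D_0\le\int(1-\lambda/a)^2g(d\lambda)$, where $g$ is the DOS, $D_0$ is the free diffusion constant and $a>0$ is arbitrary. This counts the stiff modes too, and it is of order one even for the spectrum of a perfect crystal. Convexity criteria~\cite{Convex}, and their extensions to curvature of variable sign~\cite{ER}, depend on the lowest eigenvalue, which is negative in almost every configuration of a large liquid.

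Here we prove that the stiff modes can simply be dropped:
\begin{equation}
\frac{D}{D_0}\le F(a)\equiv\int_{\lambda<a}\Big(1-\frac{\lambda}{a}\Big)^2 g(d\lambda)
\label{MAIN}
\end{equation}
for every $a>0$, under Brownian or Langevin dynamics. No approximation is made on particle correlations or on anharmonicity, and no constant depends on the number of particles. We then identify the modes that matter in Eq.~\ref{MAIN}, show that its kernel cannot be lowered, and apply it to the random-graph Hessian of ref.~\onlinecite{CGMPV}.

\paragraph{ERMs and diffusion.} Let $x\in\mathbb{R}^n$, $n=dN$, collect the coordinates of $N$ particles in a periodic box in $d$ dimensions. The potential energy $U(x)$ is always of one of two kinds:

(i) any smooth periodic function;

(ii) a sum $\sum_{i<j}v(\vec x_i-\vec x_j)$, where $v$ is even, periodic, smooth except at contact, tends to $+\infty$ at contact, and has its derivatives up to third order bounded by a polynomial in $|v|$.

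The second kind includes the smoothly truncated soft spheres of ref.~\onlinecite{CGMPV} and the smoothly truncated Lennard-Jones liquid. Brackets $\av{\cdot}$ denote the average over the box with weight $Z^{-1}e^{-U/T}$. The Hessian $M=\nabla^2U$ has eigenvalues $\lambda_\alpha$ and orthonormal eigenvectors $e_\alpha$. The DOS is the probability measure $g=n^{-1}\av{\sum_\alpha\delta_{\lambda_\alpha}}$, and $f_u=g((-\infty,0))$. Besides $F(a)$ we need
\begin{equation}
\chi(a)=\int\frac{g(d\lambda)}{\max(\lambda,a)}\le\frac1a ,
\end{equation}
so that $T\chi(a)$ is a harmonic mean-square amplitude with a cutoff. We write $s_+=\max(s,0)$, and $\|A\|^2=\Tr A^{\mathsf T}A$ for matrices.

We consider three dynamics, all started in canonical equilibrium. Brownian dynamics is $dX=-(D_0/T)\nabla U\,dt+\sqrt{2D_0}\,dB$, with $B$ a standard Brownian motion. Langevin dynamics, with unit masses and friction $\zeta>0$, is
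\begin{equation}
dX=P\,dt,\quad dP=-(\nabla U+\zeta P)\,dt+\sqrt{2\zeta T}\,dB ,
\end{equation}
and has $D_0=T/\zeta$. Newtonian dynamics is the case $\zeta=0$. We use the standard facts that these processes are stationary on the box, never reach contact in case (ii), and are invariant in law under time reversal, with the momenta reversed as well. With positions not folded back into the box, set
\begin{equation}
\Delta(t)=\frac1n\E|X_t-X_0|^2,\qquad D=\limsup_{t\to\infty}\frac{\Delta(t)}{2t}.
\end{equation}
In the Newtonian case we also use the normalized velocity spectrum $S$, defined by $\E\,P_t\cdot P_0=nT\int e^{\mathrm{i}\omega t}S(d\omega)$.

\stmt{Theorem 1.} {\em Let $U$ be of kind (i) or (ii), and let $T,a,t>0$. For Brownian or Langevin dynamics,
\begin{equation}
\sqrt{\Delta(t)}\le\sqrt{2D_0F(a)\,t}+2\sqrt{T\chi(a)} ,
\label{MSD}
\end{equation}
and hence Eq.~\ref{MAIN} holds. For Newtonian dynamics and $\omega\ge0$,
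\begin{eqnarray}
\sqrt{\Delta(t)}&\le&t\sqrt{TF(a)}+2\sqrt{T\chi(a)},\label{NEWT}\\
\sqrt{S([-\omega,\omega])}&\le&\sqrt{F(a)}+\omega\sqrt{\chi(a)} .\label{VACF}
\end{eqnarray}
Eqs.~\ref{MSD} and \ref{NEWT} remain true if $\Delta(t)$ is replaced by $n^{-1}\E|\xi(X_t)-\xi(X_0)|^2$, for any smooth $1$-Lipschitz map $\xi:\mathbb{R}^n\to\mathbb{R}^m$ with periodic gradient.}
\medskip

The two terms in Eq.~\ref{MSD} describe escape from the cage and vibration inside it. Since the inequality holds at each $t$ and $N$, Eq.~\ref{MAIN} also holds when $N\to\infty$ is taken before $t\to\infty$, with $\limsup_NF(a)$ on the right. For Newtonian dynamics no bound on $D$ is possible in this generality, because a particle in a one-dimensional periodic potential moves ballistically with positive probability.

The last part of the theorem covers structural relaxation. Take a smooth bump $\varphi$, let $\vec y$ run over a grid, and set $\xi_{\vec y}=[1+\sum_j\varphi(\vec x_j-\vec y)^2]^{1/2}$, a function of the coarse-grained density. By the Cauchy-Schwarz inequality, the squared Lipschitz constant of $\xi$ is at most $\sup_{\vec x}\sum_{\vec y}|\nabla\varphi(\vec x-\vec y)|^2$, whatever the value of $N$.

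\paragraph{The centers of oscillation.} The main step is static. We assign to each configuration $x$ a center $x-f(x)$ that is close to $x$ and hardly moves when $x$ does. It is a smooth substitute for the inherent structure~\cite{SW}.

\stmt{Proposition.} {\em Let $U$, $a$ and $\xi$ be as in Theorem~1. For every $\eta>0$ there is a smooth periodic $f:\mathbb{R}^n\to\mathbb{R}^m$ with}
\begin{eqnarray}
\av{\|\nabla(\xi-f)\|^2}&\le&nF(a)+\eta,\label{P1}\\
\av{|f|^2}&\le&nT\chi(a)+\eta.\label{P2}
\end{eqnarray}

For $\xi(x)=x$ one would like the Jacobian of the center to be $(1-M/a)_+$, but this matrix is in general not a Jacobian. We work instead with the Witten Laplacian on vector fields, as in the Helffer-Sj\"ostrand method~\cite{HS}. We invert it after raising all eigenvalues of the Hessian that lie below $a$ up to $a$. The solution is then bounded in operator norm at every configuration. As a result, the error is a trace over the modes that were raised, and the lowest eigenvalue plays no special role.

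\prf Steps 1--4 treat a smooth $U$.

{\em Step 1: an identity.} Let $\delta_k=-T\partial_k+\partial_kU$, so that $\av{\phi\,\delta_k\psi}=T\av{\psi\,\partial_k\phi}$ for periodic $\phi,\psi$. The operator $L=\sum_k\delta_k\partial_k$ is nonnegative, and we let it act on vector fields component by component. For a periodic $C^2$ vector field $u$ put $\delta u=\sum_k\delta_ku_k$. Since $\partial_j\delta_k=\delta_k\partial_j+M_{jk}$,
\begin{equation}
(L+M)u=\nabla\delta u+Ru ,
\label{HODGE}
\end{equation}
where $(Ru)_j=\sum_k\delta_k(\partial_ku_j-\partial_ju_k)$. Integration by parts gives $\av{u\cdot Ru}=\frac T2\sum_{j,k}\av{(\partial_ku_j-\partial_ju_k)^2}$. Therefore
\begin{equation}
\av{u\cdot(L+M)u}\ge T^{-1}\av{(\delta u)^2}\ge0 .
\label{POS}
\end{equation}
If $\phi$ is smooth with periodic gradient, integration by parts and the symmetry of $\partial_j\partial_k\phi$ give
\begin{equation}
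\av{\nabla\phi\cdot Ru}=0 .
\label{ORTH}
\end{equation}
By mollification this extends to $C^1$ functions $\phi$ with periodic gradient.

{\em Step 2: the stabilized equation.} Define the matrix functions
\begin{equation}
W=(a-M)_+,\qquad G=M+W=\max(M,a).
\end{equation}
They are Lipschitz in $x$, with $W\ge0$, $G\ge a$ and $\av{\|W\|^2}=na^2F(a)$. Let $\Xi$ be the $n\times m$ matrix with columns $\nabla\xi_l$, whose operator norm is at most one. Let $K$ be the periodic $n\times m$ solution of
\begin{equation}
(L+G)K=\Xi .
\label{STAB}
\end{equation}
It exists by the Lax-Milgram theorem, because $L\ge0$ and $G\ge a$. It is $C^2$ by elliptic regularity, because the leading part of the system is the scalar Laplacian and the coefficients are Lipschitz.

{\em Step 3: a maximum principle.} Fix a unit vector $c\in\mathbb{R}^m$ and put $u=Kc$. At a point where $|u|^2$ is maximal,
\[
0\le L|u|^2=2u\cdot Lu-2T\|\nabla u\|^2 ,
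\]
so $u\cdot Lu\ge0$ there. At that point Eq.~\ref{STAB} gives $a|u|^2\le u\cdot Gu\le u\cdot\Xi c\le|u|$. Thus $K(x)$ has operator norm at most $1/a$ for every $x$, and
\begin{equation}
\av{\|WK\|^2}\le a^{-2}\av{\|W\|^2}=nF(a).
\label{WK}
\end{equation}

{\em Step 4: the center.} Let $K_l$ be the columns of $K$, and set $f_l=\delta K_l$ and $\Phi_l=\xi_l-f_l$. Eqs.~\ref{HODGE} and \ref{STAB} give
\begin{equation}
\nabla\Phi_l=RK_l+WK_l .
\end{equation}
By Eq.~\ref{ORTH}, $\av{|\nabla\Phi_l|^2}=\av{\nabla\Phi_l\cdot WK_l}$, whence $\av{|\nabla\Phi_l|^2}\le\av{|WK_l|^2}$. Summing over $l$ and using Eq.~\ref{WK}, we obtain Eq.~\ref{P1} with $\eta=0$.

Next, Eq.~\ref{POS} and $W\ge0$ give
\[
T^{-1}\av{f_l^2}\le\av{K_l\cdot(L+G)K_l}=\av{K_l\cdot\nabla\xi_l}.
\]
Since $L\ge0$, we also have $\av{K_l\cdot GK_l}\le\av{K_l\cdot\nabla\xi_l}$. The Cauchy-Schwarz inequality then yields $\av{K_l\cdot\nabla\xi_l}\le\av{\nabla\xi_l\cdot G^{-1}\nabla\xi_l}$. The sum over $l$ is at most $\av{\Tr G^{-1}}=n\chi(a)$, because $\Xi\Xi^{\mathsf T}\le1$. This is Eq.~\ref{P2} with $\eta=0$. The function $f$ is $C^1$, and mollifying it costs an arbitrarily small $\eta$.

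{\em Step 5: singular potentials.} Choose a smooth $\vartheta$ with $0\le\vartheta'\le1$, equal to $s$ for $s\le0$ and constant for $s\ge1$. Replace $v$ by $v_h=h+\vartheta(v-h)$, with $h\to\infty$. The resulting energy $U_h\le U$ is smooth. Near any configuration without contacts it equals $U$ for large $h$. Uniformly in $h$, the function $v_h$ is bounded below and its derivatives up to third order are bounded by a polynomial in $|v_h|$. Hence any fixed polynomial in these derivatives, multiplied by $e^{-U_h/T}$, is uniformly bounded. Dominated convergence gives $Z_h\to Z$, $F_h(a)\to F(a)$ and $\chi_h(a)\to\chi(a)$. Finally, $\av{\phi}\le(Z_h/Z)\av{\phi}_h$ for every $\phi\ge0$. The function $f$ constructed for $U_h$, with $h$ large, therefore serves for $U$.\eop

\paragraph{From statics to dynamics.} We now prove Theorem~1. For any smooth $\Phi$ with periodic gradient,
\begin{equation}
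\E|\Phi(X_t)-\Phi(X_0)|^2\le\kappa(t)\,\av{\|\nabla\Phi\|^2},
\label{LZ}
\end{equation}
with $\kappa(t)=2D_0t$ for Brownian and Langevin dynamics and $\kappa(t)=Tt^2$ for Newtonian dynamics. The stochastic cases follow from the forward-backward argument of Lyons and Zheng~\cite{LyZh} (see also ref.~\onlinecite{HP} for the effect of inertia), which we recall.

In the Brownian case It\^o's formula gives
\[
\Phi(X_t)-\Phi(X_0)=-\frac{D_0}{T}\int_0^tL\Phi(X_s)\,ds+\mathcal{M},
\]
with $\E|\mathcal{M}|^2=2D_0t\av{\|\nabla\Phi\|^2}$. The reversed path satisfies the same identity, with the opposite left side, the same integral, and a term $\mathcal{M}'$ distributed as $\mathcal{M}$. The increment of $\Phi$ is thus $(\mathcal{M}-\mathcal{M}')/2$, which gives Eq.~\ref{LZ}.

With inertia the increment is $\int_0^t\dot\Phi\,ds$, where $\dot\Phi_l=P\cdot\nabla\Phi_l$ and $\E|\dot\Phi|^2=T\av{\|\nabla\Phi\|^2}$. This settles the Newtonian case. For $\zeta>0$, let $\mathcal{A}=P\cdot\nabla_x-\nabla U\cdot\nabla_P$. Then
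\[
\dot\Phi_t-\dot\Phi_0=\int_0^t(\mathcal{A}\dot\Phi-\zeta\dot\Phi)\,ds+\mathcal{M},
\]
now with $\E|\mathcal{M}|^2=2\zeta Tt\av{\|\nabla\Phi\|^2}$. Since $\dot\Phi$ is odd in $P$ and $\mathcal{A}\dot\Phi$ is even, the reversed path gives the same identity with $+\zeta\dot\Phi$ in place of $-\zeta\dot\Phi$ and $\mathcal{M}'$ in place of $\mathcal{M}$. Hence $\int_0^t\dot\Phi\,ds=(\mathcal{M}-\mathcal{M}')/(2\zeta)$, and Eq.~\ref{LZ} follows.

Now write $\xi=\Phi+f$, with $f$ from the Proposition. The triangle inequality and stationarity give
\[
\sqrt{\E|\xi(X_t)-\xi(X_0)|^2}\le\sqrt{\kappa(t)\av{\|\nabla\Phi\|^2}}+2\sqrt{\av{|f|^2}} .
\]
Letting $\eta\to0$ proves Eqs.~\ref{MSD} and \ref{NEWT}. For Eq.~\ref{VACF}, take $\xi(x)=x$, so that $P=\dot\Phi+\mathcal{A}f$. Project on the frequencies in $[-\omega,\omega]$ of the unitary group of the Newtonian flow. The projection of $P$ has squared norm $nT\,S([-\omega,\omega])$. Those of $\dot\Phi$ and $\mathcal{A}f$ have squared norms at most $T\av{\|\nabla\Phi\|^2}$ and $\omega^2\av{|f|^2}$. The triangle inequality completes the proof.\eop

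\paragraph{Which modes count.} The kernel in Eq.~\ref{MAIN} gives a large weight to strongly unstable modes. However, $M$ is the Hessian of the same energy that defines the Boltzmann weight, and this ties the negative tail of the DOS to the modes near zero. The scale is set by the mean-square cubic anharmonicity of the modes below $a$,
\begin{equation}
\Theta(a)=\frac{\av{\sum_{\lambda_\alpha<a}\|(e_\alpha\cdot\nabla)M\|^2}}{n\,g((-\infty,a))},
\end{equation}
taken to be zero if the denominator vanishes. For short-range pair forces $\Theta$ is controlled by local quantities. Indeed, let $b_{ij}$ be the Euclidean norm of $\nabla^3v(\vec x_i-\vec x_j)$ and $b_i=\sum_{j\ne i}b_{ij}$. For a unit vector $e=(\vec e_i)$, the Cauchy-Schwarz inequality gives $\|(e\cdot\nabla)M\|^2\le4\sum_i|\vec e_i|^2\sum_{j\ne i}b_{ij}(b_i+b_j)$.

\stmt{Theorem 2.} {\em Let $U$ be of kind (i) or (ii), and put $\lambda_T=[2T\Theta(0)]^{1/3}$. For every $a>0$,
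\begin{equation}
F(a)\le\Big(1+\frac{\lambda_T}{a}\Big)^2f_u+g([0,a)).
\label{KEYES}
\end{equation}
If moreover $a^3\ge2T\Theta(a)$, then}
\begin{equation}
F(a)\le\frac{12}{5}\,g([-a,a]).
\label{WINDOW}
\end{equation}

\prf We first show that for $a\ge0$,
\begin{equation}
\int(-\lambda)(a-\lambda)_+^2\,g(d\lambda)\le2T\Theta(a)\,g((-\infty,a)).
\label{TAIL}
\end{equation}
By the approximation of Step 5 we may assume that $U$ is smooth. Let $w$ be a smooth function that vanishes on $[a,\infty)$ and has $|w'|\le1$. Applying Eq.~\ref{POS} to the columns of $w(M)$ gives
\[
-\av{\Tr Mw(M)^2}\le T\sum_k\av{\|\partial_kw(M)\|^2}.
\]
In the eigenbasis of $M$, the $(\alpha,\beta)$ element of $\partial_kw(M)$ is that of $\partial_kM$ times the divided difference of $w$ at $\lambda_\alpha,\lambda_\beta$. This factor has modulus at most one, and it vanishes unless one of the two eigenvalues is below $a$. Since $\nabla^3U$ is a symmetric tensor,
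\[
\sum_k\|\partial_kw(M)\|^2\le2\sum_{\lambda_\alpha<a}\|(e_\alpha\cdot\nabla)M\|^2 .
\]
Letting $w$ tend uniformly to $(a-\lambda)_+$ proves Eq.~\ref{TAIL}.

At $a=0$, Eq.~\ref{TAIL} reads $\int_{\lambda<0}|\lambda|^3g(d\lambda)\le\lambda_T^3f_u$. By H\"older's inequality, $\int_{\lambda<0}|\lambda|^jg(d\lambda)\le\lambda_T^jf_u$ for $j=1,2$. Expanding the square in $F(a)$ gives Eq.~\ref{KEYES}.

Now let $a^3\ge2T\Theta(a)$ and $s=\lambda/a$. Eq.~\ref{TAIL} implies $\int_{s<1}[1+s(1-s)^2]\,g(d\lambda)\ge0$. Adding $4/3$ times this integral to $F(a)$, we find
\[
F(a)\le\int_{s<1}\Big[(1-s)^2\Big(1+\frac{4s}{3}\Big)+\frac43\Big]g(d\lambda).
\]
The bracket is negative for $s<-1$. Its maximum on $[-1,1]$ is at $s=-1/6$ and equals $775/324<12/5$.\eop

Eqs.~\ref{MAIN} and \ref{KEYES} are a rigorous one-sided form of Keyes' relation. Along any family of states with $\lambda_T$ bounded, $f_u\to0$ forces $D/D_0\to0$, provided that $\limsup g([0,a))$ tends to zero with $a$. Some such proviso is needed, as the ideal gas shows. In Euclidean space long-wavelength phonons contribute to $g([0,a))$, so we do not claim that the optimized bound is linear in $f_u$ there. Eq.~\ref{WINDOW} says that, as long as $\Theta$ stays bounded, it is enough to count the modes in a window of width of order $T^{1/3}$ around zero.

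\paragraph{Optimality.} A single Brownian degree of freedom already shows that the kernel in Eq.~\ref{MAIN} is the right one, and that the inequality has no general converse.

\stmt{Theorem 3.} {\em Fix $T,a>0$, and consider Brownian dynamics in smooth periodic potentials on the line.

(a) For each $q\in(0,1)$ there is a potential with $D/D_0=F(a)=q$.

(b) Let $k$ be continuous, with $k(\lambda)\le(1-\lambda/a)_+^2$. If $D/D_0\le\int k\,dg$ for all potentials, then $k(\lambda)=(1-\lambda/a)^2$ for all $\lambda\le a$.

(c) The DOS of any potential is a limit, in total variation, of the DOS of potentials with $D\to0$.}

\prf Let an overline denote the unweighted mean over a period. We use the Lifson-Jackson formula~\cite{LJ}, $D_0/D=\overline{e^{U/T}}\;\overline{e^{-U/T}}$. Consider the equation of the Toda oscillator,
\begin{equation}
U''=a\,(1-e^{U/T}).
\label{TODA}
\end{equation}
It conserves $E=U'^2/2+a(Te^{U/T}-U)$, and its solutions with $E>aT$ are periodic. Averaging Eq.~\ref{TODA} gives $\overline{e^{U/T}}=1$. Since $1-U''/a=e^{U/T}>0$,
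\[
F(a)=\av{e^{2U/T}}=1\big/\,\overline{e^{-U/T}}=D/D_0 .
\]
This number is continuous in $E$ and tends to one as $E\to aT$. Moreover,
\[
\overline{U'^2}=-\overline{UU''}=a\,\overline{Ue^{U/T}}-a\overline U\le a\max U-a\overline U .
\]
Averaging the expression for $E$ then gives $E\le aT+\frac a2\max U-\frac{3a}{2}\overline U$. As $E\to\infty$ we have $\max U=O(\log E)$, so $\overline U\to-\infty$. By Jensen's inequality $D/D_0\to0$, which proves (a).

For these potentials, the hypotheses of (b) force $k(\lambda)=(1-\lambda/a)^2$ on the support of $g$, which is the range of $U''$. As $E\to\infty$, $\max U\to\infty$ and $\min U\to-\infty$, so these ranges exhaust $(-\infty,a)$. This proves (b).

For (c), add to $U$ in each period a barrier $\eta^{-1}\varphi(x/\eta)$, where $\varphi\ge0$ is a nonzero bump and $\eta\to0$. The potential changes only on an interval of length $O(\eta)$, where the Boltzmann weight decreases. Thus $g$ converges in total variation and $\overline{e^{-U/T}}$ has a positive limit, while $\overline{e^{U/T}}\to\infty$.\eop

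Equality also occurs for any $n$, by adding copies of a solution of Eq.~\ref{TODA} in separate coordinates. It occurs for a translationally invariant system too: take two particles on a ring with energy $U((x_1-x_2)/\sqrt2)$, for which $D/D_0=F(a)=(1+q)/2$. Part (c) is an elementary version of the objection of ref.~\onlinecite{GRB}: unstable modes need not produce diffusion. We make no claim that Eq.~\ref{MAIN} is close to equality in a real supercooled liquid.

\paragraph{The random-graph liquid.} In refs.~\onlinecite{CGMPV} and \onlinecite{CGP} the off-diagonal blocks of $M$ are treated as independent. There is a liquid for which this is exact, the random-shift model of Mari and Kurchan~\cite{MK} in its annealed, or planted, ensemble. In this model the stable modes can be eliminated from the bound, and a lower bound holds as well.

Let $v\not\equiv0$ be a smooth radial function on $\mathbb{R}^d$ that vanishes for $r\ge r^{\mathrm{cut}}$. In a cubic periodic box of volume $V=N/\rho$, set
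\begin{equation}
U=\sum_{i<j}v(\vec r_{ij}),\qquad\vec r_{ij}=\vec x_i-\vec x_j-\vec A_{ij}.
\end{equation}
Positions and shifts $\vec A_{ij}$ are drawn together from the box with weight $e^{-U/T}$. The shifts are then frozen, and the particles follow Brownian dynamics. Given the shifts, the positions are in equilibrium, so Theorem~1 applies. On the other hand, under the joint law the $\vec r_{ij}$ are independent, with density proportional to $e^{-v/T}$. Thus, as $N\to\infty$, $M$ is the random-graph matrix of ref.~\onlinecite{CGMPV} with pair correlation $g^{(2)}=e^{-v/T}$. Its bonds are the pairs with $r_{ij}<r^{\mathrm{cut}}$, and its mean connectivity is $\gamma=\rho\int_{r<r^{\mathrm{cut}}}e^{-v/T}d\vec r$.

From now on $D$, $g$ and $f_u$ are averaged over the shifts. Define
\begin{eqnarray}
\psi(\theta)&=&\int e^{-v/T}\big(1-e^{-\theta\,\partial_1^2v}\big)\,d\vec r,\\
I(s)&=&\sup_{\theta\ge0}\,[\psi(\theta)-\theta s],\qquad I_0=I(0),\\
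J&=&2\int[\cosh(v/T)-1]\,d\vec r .
\end{eqnarray}

\stmt{Theorem 4.} {\em Fix $d\ge1$, $T>0$ and $v$ as above. For each $\rho$, let $D$ and $f_u$ denote any limit points as $N\to\infty$. Then $0<I_0<\infty$, and $D/D_0\ge e^{-J\rho}$ for every $\rho$. As $\rho\to\infty$, $f_u=e^{-\rho(I_0+o(1))}$ and}
\begin{equation}
f_u^{\,J/I_0+o(1)}\le\frac{D}{D_0}\le f_u^{\,1-o(1)} .
\label{TWOSIDED}
\end{equation}

\prf The idea, in line with a remark of ref.~\onlinecite{CGMPV}, is that the diagonal blocks dominate the spectrum.

{\em Step 1: a diagonal block.} As $N\to\infty$, the number of bonds of a particle and its diagonal block converge in total variation to $(z,\mathbf{Y})$. Here $\mathbf{Y}=\sum_{j=1}^z\nabla^2v(\vec r_j)$, and the $\vec r_j$ form a Poisson process of intensity $\rho e^{-v/T}$ in the ball of radius $r^{\mathrm{cut}}$. Thus $\E e^{-\theta Y_{11}}=e^{-\rho\psi(\theta)}$.

Since $v$ has compact support and is not zero, $\partial_1^2v<0$ on an open set. Hence $\psi(\theta)/\theta\to-\infty$, and $I(s)$ is finite, convex, continuous and nonincreasing. Also $\psi'(0)=T^{-1}\int e^{-v/T}(\partial_1v)^2d\vec r>0$, so $I_0>0$. Chernoff's bound gives $\Prob(Y_{11}<s\rho)\le e^{-\rho I(s)}$. By Cram\'er's theorem~\cite{DZ}, this probability equals $e^{-\rho(I(s)+o(1))}$ for $s<\psi'(0)$.

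Fix $\epsilon>0$ with $I(-\epsilon)<I_0+1$. Choose $Q$ so large that $\Prob(z>Q\rho)\le e^{-(I_0+1)\rho}$ for all $\rho$. Let $b$ be the supremum of the operator norm of $\nabla^2v$. If $z\le Q\rho$, the operator norm of $\mathbf{Y}$ is at most $bQ\rho$. If in addition $\mathbf{Y}$ has an eigenvalue below $2\epsilon\rho$, then $\vec e\cdot\mathbf{Y}\vec e<3\epsilon\rho$ for some $\vec e$ in a finite set of unit vectors that does not depend on $\rho$. By rotation invariance this event has probability at most $Ce^{-\rho I(3\epsilon)}$. Here and below constants do not depend on $\rho$ or $N$.

{\em Step 2: the off-diagonal blocks.} Delete the rows and columns of the particles with more than $Q\rho$ bonds. Let $O$ be the off-diagonal block part of the remaining matrix. On a tree with degrees at most $Q\rho$, at most $(4Q\rho)^p$ closed walks of length $2p$ start at a given vertex. For fixed $p$, the expected fraction of particles whose neighborhood of radius $p$ is not a tree vanishes as $N\to\infty$, and each of them starts at most $(Q\rho)^{2p}$ such walks. Hence
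\[
\limsup_N\,n^{-1}\E\,\Tr O^{2p}\le(4b^2Q\rho)^p .
\]
Suppose that $\rho>4b^2Q/\epsilon^2$. Since $p$ is arbitrary, Markov's inequality shows that the expected fraction of eigenvalues of $O$ outside $[-\epsilon\rho,\epsilon\rho]$ vanishes as $N\to\infty$. Weyl's inequalities and Cauchy interlacing now give
\begin{eqnarray}
\limsup_Ng((-\infty,\epsilon\rho))&\le&\Prob(z>Q\rho)+Ce^{-\rho I(3\epsilon)}\nonumber\\
&\le&C'e^{-\rho I(3\epsilon)},\label{UP}
\end{eqnarray}
and
\[
\liminf_Nf_u\ge\frac1d\big[\Prob(Y_{11}<-\epsilon\rho)-\Prob(z>Q\rho)\big].
\]
The last expression is $e^{-\rho(I(-\epsilon)+o(1))}$. Letting $\rho\to\infty$ and then $\epsilon\to0$, we get $f_u=e^{-\rho(I_0+o(1))}$.

{\em Step 3: the upper bound.} If particle $i$ has $z_i$ bonds, then $|u\cdot Mu|\le2b\sum_iz_i|\vec u_i|^2$. By the min-max principle, $\int\lambda^{2p}g(d\lambda)\le2\,\E(2bz_1)^{2p}\le C_p\rho^{2p}$ for $\rho\ge1$ and large $N$. H\"older's inequality gives
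\[
F(\epsilon\rho)\le C_{p,\epsilon}\,g((-\infty,\epsilon\rho))^{1-1/p}.
\]
Average Eq.~\ref{MAIN} over the shifts, with $a=\epsilon\rho$, and use Eq.~\ref{UP}. Letting $\rho\to\infty$, and then $\epsilon\to0$ and $p\to\infty$, we obtain $D/D_0\le e^{-\rho(I_0-o(1))}$.

{\em Step 4: the lower bound.} For fixed shifts the diffusion constant is given by the variational formula~\cite{Var}
\[
\frac{D_0}{n}\sum_{k=1}^n\inf_\phi\av{|\nabla(x_k-\phi)|^2},
\]
with $\phi$ smooth and periodic. Let $x_k$ be a coordinate of particle $i$. Let $\pi_i$ be the conditional density of $\vec x_i$ given the other positions, relative to $d\vec x_i/V$. Then $\av{(1-\partial_k\phi)/\pi_i}=1$. By the Cauchy-Schwarz inequality, the infimum is at least $1/\av{\pi_i^{-2}}$. After averaging over the shifts, Jensen's inequality and symmetry give $D/D_0\ge1/\E\av{\pi_1^{-2}}$.

Given the other positions, the mean of $\pi_1^{-2}$ is the product of the volume averages over $\vec x_1$ of $e^{U/T}$ and $e^{-U/T}$. Independence of the $\vec r_{1j}$ therefore yields
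\[
\E\av{\pi_1^{-2}}=\int\frac{d\vec y\,d\vec y\,'}{V^2}\Big[\E\,e^{[v(\vec r+\vec y)-v(\vec r+\vec y\,')]/T}\Big]^{N-1},
\]
where $\vec r$ is distributed as $\vec r_{12}$. The bracket is $1+O(1/V)$ uniformly. It equals $1+J/(V+O(1))$ when $\vec 0$, $\vec y$ and $\vec y\,'$ are more than $2r^{\mathrm{cut}}$ apart, which excludes only a fraction $O(1/V)$ of the domain. The integral thus tends to $e^{J\rho}$.\eop

\paragraph{Localization.} We return to the proposal that only extended modes should be counted~\cite{BL}. Eq.~\ref{WINDOW} gives it a precise but limited justification. Suppose that the lower mobility edge lies below $-a$, for some $a$ with $a^3\ge2T\Theta(a)$. Then the localized modes beyond that edge do not enter the count that bounds $D$.

However, the count cannot be restricted to extended modes in general. For a sum of Toda potentials the Hessian is diagonal, so every mode sits on one coordinate, and Eq.~\ref{MAIN} is an equality. In the random-graph liquid with $\gamma<1$ the modes can all be chosen on finite clusters, and yet $D\ge D_0e^{-J\rho}$. In Theorem~2 a mode is discarded because of its eigenvalue, whatever the extent of its eigenvector.

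In summary, for smooth and inverse-power-like interactions the INM spectrum bounds the equilibrium mean-square displacement at all times, and it bounds the diffusion constant whenever friction is present. The bound on $D$ holds at every temperature and system size, and its kernel cannot be lowered. Unstable or soft modes are thus necessary for diffusion, although they are not sufficient. In the dense random-graph liquid with a smooth potential of finite range, $D/D_0$ lies between two powers of $f_u$, and the upper one has the exponent one proposed by Keyes.

\end{document}
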